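# THE COMPLEXITY OF SPLITTING FOR VARIATIONAL INEQUALITIES WITH A NONADDITIVE SEPARATELY MONOTONE MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities in Hilbert space governed by $N(u,u)$, where $N$ is continuous and monotone in each argument but need not be a sum. A splitting step freezes one argument and solves an auxiliary problem exactly in the other. We determine the dimension-free worst-case error of $k$ such steps, over all deterministic and randomized methods. If $N$ is strongly monotone with constant $c$ in its second argument, this error has order $c^{-1}\min\{\Delta,\ \Delta/k+\Gamma/\sqrt k\}$. Here $\Gamma$ bounds the mixed differences of $N$, and $\Delta$ is the initial error that already governs the Douglas–Rachford method. The rate is attained by a new extension of that method which needs no Lipschitz condition. For separately monotone mappings bounded by $G$, on the worst convex set of radius $R$, the optimal gap is exactly $GR/\sqrt{k+1}$. Thus, on that class, exact auxiliary problems give no advantage over the explicit projection method.

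*Mathematics subject classification:* 47J20, 49J40, 65K15, 90C60.

*Key words and phrases:* Variational inequality, separately monotone mapping, auxiliary principle, Douglas–Rachford splitting, lower complexity bound.

## 1. Introduction

Many variational and variational-like inequalities are formulated with a mapping of two arguments and solved by the auxiliary principle technique; see [3], [5], [9], [12]. Liu, Sun, Shim and Kang [12] consider a term $M(Eu,Fu)$, subject to a separate monotonicity condition in each argument. Their algorithm is implicit in the first argument and explicit in the second, and it converges under a Lipschitz condition in the second argument and restrictions on the step size. The same device is used for stiff evolution equations that have no additive decomposition [2].

For a sum $N(x,y)=Ax+By$ much more is known. Lions and Mercier [11] showed that alternating implicit steps converge without Lipschitz conditions. The error is $O(1/k)$ with constants independent of the stiffness of $A$ and $B$ [4], [8], and this order is optimal for nonsmooth convex minimization [16]. Later work classifies such methods [14], weakens monotonicity [1], [7], or adds a third term treated explicitly [4], [17]. All of it keeps the additive structure. This leaves a basic question about the setting of [12]: does separate monotonicity suffice for operator splitting, and if not, what does the loss of additivity cost?

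In this paper we answer the question for the kernel $\eta(v,u)=v-u$. The deciding quantity is the supremum $\Gamma$ of
$$\|N(x,y)-N(x',y)-N(x,y')+N(x',y')\|,$$
which vanishes exactly for sums. Suppose that $N$ is continuous, monotone in its first argument and $c$-strongly monotone in its second. Suppose also that the solution $u$ satisfies $\|N(0,u)-N(0,0)\|\le\Delta$. We prove that the optimal worst-case distance to $u$ after $k$ splitting steps in $\ell_2$ is, up to absolute constants,
$$\frac1c\min\Big\{\Delta,\ \frac{\Delta}{k}+\frac{\Gamma}{\sqrt k}\Big\}.$$
So the rate $1/k$ holds on this class only for $\Gamma=0$, the rate is $1/\sqrt k$ for $0<\Gamma<\infty$, and there is no rate for $\Gamma=\infty$. The upper bound comes from an algorithm that needs to know only $c$.

The part of the lower bound involving $\Gamma$ holds even if each step reveals the two entire mappings $N(\cdot,w)$ and $N(w,\cdot)$. For a sum, one such step reveals the whole problem. Without strong monotonicity, on the worst convex set of radius $R$, the optimal gap after $k$ such steps is asymptotic to $\Gamma R/\sqrt{2k}$. For mappings bounded by $G$ it equals $GR/\sqrt{k+1}$. The last value is also the optimum for the subgradient method [6], [13].

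Several ingredients have earlier sources. Chains of hidden coordinates go back to [13]. Alternating links and insensitivity to small coordinates come from [16], and our additive example adapts that construction. The polytope of Section 3 is a sequence-form polytope [15]. For $\Gamma=0$, Section 4 reduces to known Douglas–Rachford estimates, with variable steps of the kind used in [4]. The new ingredients are a nonadditive chain that stays bounded while hiding from both arguments, and the treatment of an interaction term that is neither monotone nor Lipschitz.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $K\subset H$ a closed convex set. After a translation we may assume that $0\in K$, and we use $0$ as the starting point. Let $N:K\times K\to H$ be continuous, and suppose that for some $c\ge0$ and all $x,x',y,y'\in K$,

$(C1)$ $\langle N(x,y)-N(x',y),x-x'\rangle\ge0$;

$(C2)$ $\langle N(x,y)-N(x,y'),y-y'\rangle\ge c\|y-y'\|^2$.

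We call such an $N$ *separately monotone*. Put $Tu=N(u,u)$. The problem is to find $u\in K$ such that
$$\langle Tu,v-u\rangle\ge0,\quad\forall v\in K.\tag{2.1}$$

**Special Cases**

(A) If $N(x,y)=Ax+By$, then (2.1) is the problem of [11] for continuous monotone mappings on $K$.

(B) Take $\eta(v,u)=v-u$ in [12], and write $N_0$ for the mapping called $N$ there. The form $b$ of [12] is linear in its first argument, convex in its second and bounded, hence bilinear. So $a(u,v)+b(u,v)=\langle Su,v\rangle$ for a bounded linear $S$. Let $\xi$ be the constant of strong monotonicity of $x\mapsto N_0(Ax,Cx)-M(Ex,Fy)$. The problem of [12] is then (2.1) with
$$N(x,y)=N_0(Ax,Cx)-M(Ex,Fy)+g+Sy+\xi(y-x).$$
Condition $(C1)$ holds. Condition $(C2)$ holds with $c>0$ whenever the constants of monotonicity and coercivity together exceed the bound of $b$.

DEFINITION 2.1.

(1) The *mixed difference* and the *interaction* of $N$ are
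$$\square(x,x';y,y')=N(x,y)-N(x',y)-N(x,y')+N(x',y'),\qquad\Gamma(N)=\sup\|\square(x,x';y,y')\|.$$

(2) For bounded $K$, the *gap* of $x\in K$ is $\operatorname{gap}(x)=\sup_{v\in K}\langle Tv,x-v\rangle\ge0$.

(3) In a *splitting step* one chooses $w\in K$, $z\in H$ and $\lambda\ge0$. One receives the solution $x\in K$ of
$$\langle x-z+\lambda N(x,w),v-x\rangle\ge0,\quad\forall v\in K,\tag{2.2}$$
and the value $N(x,w)$. The same step with $N(w,x)$ in place of $N(x,w)$ is also allowed. We call $w$ the *frozen point*.

(4) In a *section step* one chooses $w\in K$ and receives both mappings $N(\cdot,w)$ and $N(w,\cdot)$.

(5) A *$k$-step splitting method*, or *section method*, knows $K$ and the constants of the problem class. It makes at most $k$ steps of the corresponding kind and returns a point $\hat u\in K$. Its choices may depend in any way on earlier answers and on independent random variables.

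(6) For $c>0$, $\mathcal S(c,\Delta,\Gamma)$ is the class of separately monotone $N$ with constant $c$ such that $\Gamma(N)\le\Gamma$ and $\|N(0,u)-N(0,0)\|\le\Delta$, where $u$ solves (2.1).

(7) $\mathcal M(\Delta,\Gamma)$ is the class of separately monotone $N$ such that $\Gamma(N)\le\Gamma$ and $\|N(0,v)-N(0,0)\|\le\Delta$ for all $v\in K$.

An evaluation of $N$ is a splitting step with $\lambda=0$. In case (B), each of the schemes (4.1), (4.2) of [12] is a splitting step. A section step determines the solution of every auxiliary problem with the same frozen point, whatever regularization is used. In particular, every splitting method is a section method. Finiteness of $\Gamma(N)$ puts no restriction on an additive part of $N$.

LEMMA 2.1. [10, Chapter III] *If $F:K\to H$ is continuous and strongly monotone, then there is a unique $u\in K$ with $\langle Fu,v-u\rangle\ge0$ for all $v\in K$.*

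Hence (2.2) has a unique solution. Writing
$$Tu-Tv=[N(u,u)-N(v,u)]+[N(v,u)-N(v,v)]$$
shows that $\langle Tu-Tv,u-v\rangle\ge c\|u-v\|^2$. So (2.1) has a unique solution when $c>0$. For $N\in\mathcal S(c,\Delta,\Gamma)$, condition $(C2)$ gives
$$c\|u\|\le\Delta.\tag{2.3}$$

## 3. Lower Bound Theorems

In this section $H=\ell_2$. We construct a finite family of problems, each hiding one branch of a tree.

Fix an integer $n\ge2$ and a number $0<\delta\le1/(200n)$. Put $\tau=\delta^{1+1/\delta}$ and choose an integer $m\ge2n/(\tau\delta)$. Let $\{f_\alpha\}$ be an orthonormal family indexed by the words of lengths $1,\dots,n$ in $m$ letters. For a word $\omega$ of length $n$, let $\omega|l$ be its prefix of length $l$. Define
$$D=\operatorname{conv}\Big\{\sum_{l\le j}f_{\omega|l}:\ 0\le j\le n,\ \omega\text{ a word of length }n\Big\},$$
and let $P$ be the metric projection onto $D$. The polytope $D$ contains $0$ and lies in the ball of radius $\sqrt n$ about $0$.

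For a given $\omega$ write $e_l=f_{\omega|l}$, $x_l=\langle x,e_l\rangle$ and $\pi=e_1+\dots+e_n$. Every $x\in D$ satisfies
$$1\ge x_1\ge\dots\ge x_n\ge0.\tag{3.1}$$
Moreover, its coordinates at all words of one length are nonnegative and have sum at most $1$. Both facts hold at the vertices, hence on $D$.

For $1\le l<n$ put $a_l=(1+\delta)e_l-e_{l+1}$ and $s_l(x)=\langle a_l,x\rangle$. By (3.1),
$$\delta x_l\le s_l(x)\le2x_l,\quad\forall x\in D.\tag{3.2}$$
Let $\phi(s)=0$ for $s\le\tau$, $\phi(s)=1$ for $s\ge\delta$, and
$$\phi(s)=\frac{\log(s/\tau)}{\log(\delta/\tau)},\quad\tau\le s\le\delta.$$
This function is nondecreasing. Let $L$ be its Lipschitz constant. On $D\times D$ define
$$Q_\omega(x,y)=-e_1+\sum_{l=1}^{n-1}U_l(x,y)\,a_l,\tag{3.3}$$
with one of two choices of coefficients:

*Type I:* $U_l(x,y)=\min\{\phi(s_l(x)),\phi(s_l(y))\}$.

*Type II:* $U_l(x,y)=\phi(s_l(x))$ for odd $l$, and $U_l(x,y)=\phi(s_l(y))$ for even $l$.

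We call $U_la_l$ the $l$-th *link*.

LEMMA 3.1.

(a) *For both types, $Q_\omega$ is Lipschitz continuous and separately monotone, $\|Q_\omega(\pi,\pi)\|\le1+n\delta$, and*
$$\langle Q_\omega(\pi,\pi),v-\pi\rangle\ge(1-n\delta)(1-v_n),\quad\forall v\in D.\tag{3.4}$$

(b) *For type I, $\|Q_\omega\|\le1+3n\delta$ on $D\times D$ and $\Gamma(Q_\omega)\le\sqrt2+12n\delta$.*

(c) *For type I, $Q_\omega(0,\cdot)$ is constant. For type II, $\Gamma(Q_\omega)=0$ and $\|Q_\omega(0,v)-Q_\omega(0,0)\|\le(1+\delta)\sqrt n$ for $v\in D$.*

*Proof.* (a) With one argument fixed, each link has the form $\psi_l(\langle a_l,\cdot\rangle)a_l$, where $\psi_l$ is nondecreasing and $L$-Lipschitz. This gives Lipschitz continuity and separate monotonicity. Since $s_l(\pi)=\delta$, we have
$$Q_\omega(\pi,\pi)=-e_n+\delta\sum_{l<n}e_l.$$
The norm bound follows, and (3.4) holds because $1-v_l\le1-v_n$.

(b) By (3.2), either $s_l(x)=x_l=0$ or the ratio $s_l(x)/x_l$ lies in $[\delta,1/\delta]$. Since $\log(\delta/\tau)=\delta^{-1}\log(1/\delta)$, we obtain $|\phi(s_l(x))-\phi(x_l)|\le\delta$. Put
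$$\bar U_l=\min\{\phi(x_l),\phi(y_l)\},\qquad\bar Q(x,y)=-e_1+\sum_{l<n}\bar U_l(e_l-e_{l+1}).$$
Then $|U_l-\bar U_l|\le\delta$, and therefore
$$\|Q_\omega(x,y)-\bar Q(x,y)\|\le(n-1)(\delta+\sqrt2\,\delta)\le3n\delta.\tag{3.5}$$

For $t\in[0,1)$ let $i_t(x)$ be the least $l<n$ with $\phi(x_l)\le t$, and let $i_t(x)=n$ if there is none. By (3.1), $\bar U_l>t$ exactly when $l<\min\{i_t(x),i_t(y)\}$. Integrating in $t$ and telescoping gives
$$\bar Q(x,y)=-\int_0^1e_{\min\{i_t(x),\,i_t(y)\}}\,dt.$$
Thus $\|\bar Q\|\le1$.

Consider a mixed difference of $(i,j)\mapsto e_{\min\{i,j\}}$. The two terms containing the smallest of the four indices are equal and have opposite signs. What remains has norm at most $\sqrt2$. Hence $\Gamma(\bar Q)\le\sqrt2$, and (3.5) proves (b).

(c) For type I, all $U_l(0,y)$ vanish. Type II is additive. Its even links are mutually orthogonal, there are at most $n/2$ of them, and each has squared norm at most $2(1+\delta)^2$. This completes the proof.

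We next remove the constraint. Put $\Lambda=2(nL+1)/\delta$ and define, on $H\times H$,
$$N_\omega(x,y)=Q_\omega(Px,Py)+\Lambda(x-Px)+nL(y-Py)+\frac{y}{2n}.\tag{3.6}$$

LEMMA 3.2. *The mapping $N_\omega$ is Lipschitz continuous and satisfies $(C1)$ and $(C2)$ on $H\times H$ with $c=1/(2n)$. The zero $u_\omega$ of $u\mapsto N_\omega(u,u)$ satisfies $Pu_\omega=\pi$. Moreover,*
$$N_\omega\in\mathcal S\Big(\frac1{2n},\frac1{\sqrt n},\frac32\Big)\ \text{for type I},\qquad N_\omega\in\mathcal S\Big(\frac1{2n},2\sqrt n,0\Big)\ \text{for type II}.$$

*Proof.* Lipschitz continuity is clear. Fix one argument, and let $x,x'$ be two values of the other. Put
$$r=(x-Px)-(x'-Px'),\qquad d_l=\psi_l(s_l(Px))-\psi_l(s_l(Px')),$$
with $\psi_l$ as in the preceding proof. We have $d_l\langle a_l,Px-Px'\rangle\ge d_l^2/L$ and $\|a_l\|\le2$. Hence
$$\sum_ld_l\langle a_l,x-x'\rangle\ge\sum_l\Big(\frac{d_l^2}{L}-2|d_l|\,\|r\|\Big)\ge-nL\|r\|^2.$$
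Since $I-P$ is firmly nonexpansive, $\langle r,x-x'\rangle\ge\|r\|^2$. As $\Lambda\ge nL$, both $(C1)$ and $(C2)$ follow.

Let $F=Q_\omega(\pi,\pi)+\pi/(2n)$, so that $\|F\|\le2$. For $v\in D$ we have $\langle\pi,v-\pi\rangle\ge-n(1-v_n)$. Together with (3.4), this gives $\langle F,v-\pi\rangle\ge0$. Consequently the point
$$u_\omega=\pi-\frac{F}{\Lambda+nL+1/(2n)}$$
satisfies $Pu_\omega=\pi$, and substitution in (3.6) gives $N_\omega(u_\omega,u_\omega)=0$. By the choice of $\Lambda$,
$$\|N_\omega(0,u_\omega)-N_\omega(0,0)\|\le\|Q_\omega(0,\pi)-Q_\omega(0,0)\|+\frac1{2\sqrt n}+\delta.$$
The last three terms of (3.6) are additive, so $\Gamma(N_\omega)=\Gamma(Q_\omega)$. Lemma 3.1 and $n\delta\le1/200$ now give the stated classes. This completes the proof.

LEMMA 3.3. *Let $\omega$ be uniformly distributed. Apply a $k$-step method either to $Q_\omega$ on $K=D$ or to $N_\omega$ on $K=H$. Assume one of the following:*

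(i) *the mapping has type I, the method is a section method, and $k'=k<n$;*

(ii) *the mapping has type II, the method is a splitting method, and $k'=2k<n$.*

*Then, with probability at least $1-\delta$, the output satisfies $(P\hat u)_l\le\tau/2$ for all $l>k'$.*

*Proof.* By conditioning on its random choices, we may assume that the method is deterministic. Say that $w\in H$ *misses level $l$* if $(Pw)_l\le\tau/2$. By (3.1) and (3.2), this implies $\phi(s_i(Pw))=0$ for all $i\ge l$.

Suppose that $w$ is determined by $\omega|(l-1)$. Given this prefix, the next letter is uniform, so the conditional mean of $(Pw)_l$ is at most $1/m$. By Markov's inequality, $w$ fails to miss level $l$ with probability at most
$$\frac{2}{m\tau}\le\frac\delta n.\tag{3.7}$$

For $1\le t\le n$, let $N^t$ be the mapping obtained by keeping only the links $l<t$. It depends only on $\omega|t$. It is separately monotone by the same proofs as above. We compare the true run with an auxiliary run that is answered by these truncations.

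(i) Answer step $j$ with the sections of $N^j$. By induction, the frozen point $w_j$ is determined by $\omega|(j-1)$, and the output by $\omega|k$. By (3.7), outside an event of probability at most $(k+1)\delta/n\le\delta$, each $w_j$ misses level $j$ and the output misses level $k+1$.

If $w_j$ misses level $j$, then every link $l\ge j$ vanishes identically on both sections at $w_j$. So the auxiliary run coincides with the true run outside that event.

(ii) Answer step $j$ with $N^t$, where $t=2j$ if the second argument is frozen and $t=2j-1$ if the first is frozen. In both cases link $t$ depends only on the frozen argument. By induction, the choices at step $j$ are determined by $\omega|(2j-2)$, the answer $x$ by $\omega|t$, and the output by $\omega|2k$.

Outside an event of probability at most $(2k+1)\delta/n\le\delta$, the following hold: at each step the frozen point misses level $2j-1$ and the answer misses level $t+1$, and the output misses level $2k+1$. Then all omitted links vanish at the pair formed by the answer and the frozen point. So $x$ also solves the true auxiliary problem, with the same value of the mapping. By uniqueness the two runs coincide.

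In both cases (3.1) gives the assertion for all $l>k'$. This completes the proof.

We shall use the scaling
$$N(x,y)\longmapsto\sigma N(x/\rho,y/\rho),\qquad\sigma,\rho>0.\tag{3.8}$$
It multiplies $K$ and the solution by $\rho$, the constants $\Delta$ and $\Gamma$ by $\sigma$, the constant $c$ by $\sigma/\rho$, and the gap by $\sigma\rho$. It preserves both kinds of step.

THEOREM 3.1. *Let $K=H=\ell_2$, $c,\Delta>0$, $0<\Gamma\le\infty$ and $k\ge1$.*

(i) *For every $k$-step section method there is a Lipschitz continuous $N\in\mathcal S(c,\Delta,\Gamma)$ whose solution $u$ satisfies*
$$\mathbb E\|\hat u-u\|\ge\frac1{7c}\min\Big\{\Delta,\frac{\Gamma}{\sqrt k}\Big\}.$$

(ii) *For every $k$-step splitting method there is a Lipschitz continuous $N\in\mathcal S(c,\Delta,0)$ with*
$$\mathbb E\|\hat u-u\|\ge\frac{\Delta}{23\,ck}.$$

*Proof.* Take $\delta=1/(200n)$. On the event of Lemma 3.3,
$$\|\hat u-u_\omega\|\ge\|P\hat u-\pi\|\ge(1-\delta)\sqrt{n-k'}.$$
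Averaging over $\omega$, we find one word for which the expected error is at least $0.99\sqrt{n-k'}$. Apply (3.8) with $\rho=\sigma/(2nc)$, which makes the constant in $(C2)$ equal to $c$.

For (i), use type I with $n=2k$ and $\sigma=\min\{2\Gamma/3,\ \Delta\sqrt{2k}\}$. By Lemma 3.2 the scaled mapping belongs to $\mathcal S(c,\Delta,\Gamma)$. Its expected error is at least $0.99\,\sigma/(4c\sqrt k)$, which gives (i).

For (ii), use type II with $n=4k$ and $\sigma=\Delta/(2\sqrt n)$. The scaled mapping belongs to $\mathcal S(c,\Delta,0)$. Its expected error is at least $0.99\sqrt2\,\Delta/(32ck)$, which gives (ii). This completes the proof.

THEOREM 3.2. *Let $R,\sigma,\Delta>0$, $0<\varepsilon<1$ and $k\ge1$. For each of the following assertions there is a polytope $K\ni0$ in the ball of radius $R$ about $0$, independent of the method, for which it holds.*

(i) *For every $k$-step section method there is a Lipschitz continuous separately monotone $N$ such that $N(0,\cdot)$ is constant,*
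$$\|N\|\le(1+\varepsilon)\sigma,\qquad\Gamma(N)\le(1+\varepsilon)\sqrt2\,\sigma,\qquad\mathbb E\operatorname{gap}(\hat u)\ge(1-\varepsilon)\frac{\sigma R}{\sqrt{k+1}}.$$

(ii) *For every $k$-step splitting method there is a Lipschitz continuous $N\in\mathcal M(\Delta,0)$ with*
$$\mathbb E\operatorname{gap}(\hat u)\ge(1-\varepsilon)\frac{\Delta R}{2k+1}.$$

*Proof.* Use $Q_\omega$ on $D$ with $n=k'+1$. The gap is nonnegative. On the event of Lemma 3.3 it is at least $(1-n\delta)(1-\delta)$, by (3.4). So for some $\omega$ its expectation is at least $(1-n\delta)(1-\delta)^2$.

Apply (3.8) with $\rho=R/\sqrt n$. For (i), use type I and the given $\sigma$. For (ii), use type II and the factor $\Delta/((1+\delta)\sqrt n)$ in place of $\sigma$. Both assertions follow from Lemma 3.1 when $\delta$ is small enough. This completes the proof.

REMARK 3.1. These are dimension-free bounds, and the examples depend on $k$. Their dimensions and Lipschitz constants grow at least exponentially with $k$. There is thus no conflict with linear convergence at a rate depending on a fixed Lipschitz constant. For $\Gamma=\infty$, the proof of Theorem 3.1(i) does not need Lemma 3.1(b). One may then take $\tau=\delta/2$, and the ratio of the Lipschitz constant to $c$ is polynomial in $k$.

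## 4. Algorithm and Convergence Theorems

We return to an arbitrary $H$ and $K$. The algorithm alternates the semi-implicit step used in [12] with a correction that is implicit in the second argument. In the correction, the first argument is always frozen at the starting point.

**Algorithm.** Let $0<\beta_0\le\beta_1\le\cdots$. Put $y_0=0$ and $p_0=N(0,0)$. Given $y_j$ and $p_j$, put $r_j=p_j-N(0,y_j)$. Compute $x_{j+1},y_{j+1}\in K$ from
$$\langle\beta_{j+1}(x_{j+1}-y_j)+N(x_{j+1},y_j)+r_j,\ v-x_{j+1}\rangle\ge0,\quad\forall v\in K,\tag{4.1}$$
$$\langle\beta_{j+1}(y_{j+1}-x_{j+1})+N(0,y_{j+1})-p_j,\ v-y_{j+1}\rangle\ge0,\quad\forall v\in K,\tag{4.2}$$
and set
$$p_{j+1}=p_j+\beta_{j+1}(x_{j+1}-y_{j+1}).\tag{4.3}$$

Both (4.1) and (4.2) are splitting steps. Computing $y_k$ takes $2k+1$ of them. Computing $x_1,\dots,x_k$ takes $2k$ splitting steps, or $k$ section steps at $y_0,\dots,y_{k-1}$. If $K=H$, $N$ is additive and $\beta_j$ is constant, this is the Douglas–Rachford method.

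By (4.2), (4.3) and $r_0=0$,
$$\langle r_j,y_j-v\rangle\ge0,\quad\forall v\in K,\ j\ge0.\tag{4.4}$$

LEMMA 4.1. *Let $v\in K$ and $q\in H$. Put*
$$\Phi_j=\|\beta_j(y_j-v)+p_j-q\|^2,\qquad h_j=N(v,y_j)-N(v,v)-N(0,y_j)+q.$$
*Then, for all $j\ge0$,*
$$\begin{aligned}\Phi_{j+1}+2\beta_{j+1}\langle Tv,x_{j+1}-v\rangle\le{}&\Phi_j+(\beta_{j+1}^2-\beta_j^2-2c\beta_j)\|y_j-v\|^2\\&+\|h_j\|^2+2(\beta_{j+1}-\beta_j)\|h_j\|\,\|y_j-v\|.\end{aligned}\tag{4.5}$$

*Proof.* Write $\beta=\beta_j$, $\beta'=\beta_{j+1}$, $X=x_{j+1}-v$ and $Y=y_j-v$. Put
$$b=N(v,y_j)-N(v,v)+r_j,$$
so that $p_j-q=b-h_j$. From $(C2)$ and (4.4),
$$\langle b,Y\rangle\ge c\|Y\|^2.\tag{4.6}$$
By $(C1)$, we may replace $N(x_{j+1},y_j)$ by $N(v,y_j)$ in (4.1). This gives $\langle\beta'(X-Y)+b+Tv,X\rangle\le0$, that is,
$$2\beta'\langle b+Tv,X\rangle\le-\beta'^2\big(\|X\|^2-\|Y\|^2+\|X-Y\|^2\big).\tag{4.7}$$
By (4.3), $\Phi_{j+1}=\|\beta'X+p_j-q\|^2$. Therefore
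$$\Phi_{j+1}-\Phi_j=\beta'^2\|X\|^2-\beta^2\|Y\|^2+2\langle b-h_j,\ \beta'X-\beta Y\rangle.$$
Inserting (4.6) and (4.7), we obtain
$$\begin{aligned}\Phi_{j+1}-\Phi_j+2\beta'\langle Tv,X\rangle\le{}&(\beta'^2-\beta^2-2c\beta)\|Y\|^2-\beta'^2\|X-Y\|^2\\&-2\beta'\langle h_j,X-Y\rangle-2(\beta'-\beta)\langle h_j,Y\rangle.\end{aligned}$$
The two terms containing $X-Y$ have sum at most $\|h_j\|^2$. This completes the proof.

THEOREM 4.1. *Let $N\in\mathcal S(c,\Delta,\Gamma)$ with $\Gamma<\infty$, and take $\beta_j=c(j+1)/2$. Then $\{y_k\}$ converges strongly to the solution $u$ of (2.1), and*
$$\|y_k-u\|\le\frac{3(\Delta+\Gamma\sqrt k)}{c(k+3)},\quad\forall k\ge0.$$

*Proof.* Apply Lemma 4.1 with $v=u$ and $q=N(0,u)$. Then $h_j=\square(u,0;y_j,u)$, so $\|h_j\|\le\Gamma$. Also $\langle Tu,x_{j+1}-u\rangle\ge0$.

The last term of (4.5) is at most $\Gamma^2+\frac{c^2}4\|y_j-u\|^2$, and
$$\beta_{j+1}^2-\beta_j^2+\frac{c^2}4=c\beta_{j+1}\le2c\beta_j.$$
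Hence $\Phi_{j+1}\le\Phi_j+2\Gamma^2$. By (2.3), $\sqrt{\Phi_0}\le\frac c2\|u\|+\Delta\le\frac32\Delta$.

Finally, $p_k-q=N(0,y_k)-N(0,u)+r_k$. So $(C2)$ and (4.4) give $\langle p_k-q,y_k-u\rangle\ge c\|y_k-u\|^2$. It follows that
$$\frac{c(k+3)}2\|y_k-u\|=(\beta_k+c)\|y_k-u\|\le\sqrt{\Phi_k}\le\frac32\Delta+\sqrt{2k}\,\Gamma.$$
This completes the proof.

THEOREM 4.2. *Let $K$ lie in the ball of radius $R$ about $0$, and let $N\in\mathcal M(\Delta,\Gamma)$ with $0<\Delta+\Gamma<\infty$. Given $k\ge1$, put $W=\big((\Delta+\Gamma)^2+k\Gamma^2/2\big)^{1/2}$ and take $\beta_j=W/R$ for all $j$. Then $\bar x=(x_1+\dots+x_k)/k$ satisfies*
$$\operatorname{gap}(\bar x)\le\frac{\Gamma R}{\sqrt{2k}}+\frac{2R(\Delta+\Gamma)}k.$$

*Proof.* Fix $v\in K$. Let $d_j=\square(v,0;y_j,v)$ for $0\le j<k$, and let $\bar d$ be their mean. Apply Lemma 4.1 with $q=N(0,v)-\bar d$, so that $h_j=d_j-\bar d$. Since $d_i-d_j=\square(v,0;y_i,y_j)$,
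$$\sum_{j<k}\|h_j\|^2=\frac1{2k}\sum_{i,j<k}\|d_i-d_j\|^2\le\frac{k\Gamma^2}2.$$
Moreover $\sqrt{\Phi_0}\le W+\Delta+\Gamma$. Summing (4.5) gives
$$\langle Tv,\bar x-v\rangle\le\frac{R}{2kW}\Big((W+\Delta+\Gamma)^2+\frac{k\Gamma^2}2\Big)=\frac{R(W+\Delta+\Gamma)}k.$$
The assertion follows from $W\le\Delta+\Gamma+\Gamma\sqrt{k/2}$. This completes the proof.

We now combine the upper and lower bounds. The *optimal error* of a class is the infimum, over all $k$-step methods of the stated kind, of the supremum of the expected error over that class.

THEOREM 4.3. *Let $H=\ell_2$, $c,\Delta,R,G>0$ and $k\ge1$.*

(i) *Let $K=H$ and $0\le\Gamma\le\infty$. The optimal distance error $E_k$ of splitting methods on $\mathcal S(c,\Delta,\Gamma)$ satisfies*
$$\frac1{30c}\min\Big\{\Delta,\frac\Delta k+\frac\Gamma{\sqrt k}\Big\}\le E_k\le\frac6c\min\Big\{\Delta,\frac\Delta k+\frac\Gamma{\sqrt k}\Big\}.$$
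*The upper bound holds for every $K$.*

*In (ii) and (iii) the error is the gap, and we take the supremum of the optimal error over all closed convex $K\ni0$ in the ball of radius $R$ about $0$.*

(ii) *Let $0\le\Gamma<\infty$. On $\mathcal M(\Delta,\Gamma)$, the optimal error $E_k'$ of section methods satisfies*
$$\frac{\Gamma R}{\sqrt{2(k+1)}}\le E_k'\le\frac{\Gamma R}{\sqrt{2k}}+\frac{2R(\Delta+\Gamma)}k.$$
*For $k\ge2$, the optimal error of splitting methods lies between $1/5$ and $6$ times $R(\Delta/k+\Gamma/\sqrt k)$.*

(iii) *On the class of separately monotone mappings with $\|N\|\le G$, the optimal error is exactly*
$$\frac{GR}{\sqrt{k+1}}.$$
*This holds alike for section methods, for splitting methods, and for methods that only evaluate $T$.*

*Proof.* (i) The lower bound follows from Theorem 3.1 and the inequality $\max\{s/7,t/23\}\ge(s+t)/30$. For the upper bound, the output $0$ has error at most $\Delta/c$ by (2.3). If $\Gamma<\infty$, we may instead return $y_j$ with $j=\lfloor(k-1)/2\rfloor$. Since $j+3\ge k/2$, Theorem 4.1 gives the other bound.

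(ii) For section methods, use Theorem 4.2 and Theorem 3.2(i) with $\sigma=\Gamma/((1+\varepsilon)\sqrt2)$, and let $\varepsilon\to0$. The lower bound is trivial if $\Gamma=0$.

For splitting methods, Theorem 3.2 gives the lower bound $\max\{\Gamma R/(2\sqrt k),\ \Delta R/(3k)\}$. Theorem 4.2 with $\lfloor k/2\rfloor\ge k/3$ iterations gives the upper bound.

(iii) The lower bound is Theorem 3.2(i) with $\sigma=G/(1+\varepsilon)$ and $\varepsilon\to0$. The upper bound is the classical estimate for the projection method. Put $u_0=0$ and $u_{j+1}=P_K(u_j-\lambda Tu_j)$, where $P_K$ is the projection onto $K$ and $\lambda=R/(G\sqrt{k+1})$. For $v\in K$, monotonicity of $T$ gives
$$2\lambda\langle Tv,u_j-v\rangle\le\|u_j-v\|^2-\|u_{j+1}-v\|^2+\lambda^2G^2.$$
Summing over $j=0,\dots,k$ shows that the mean of $u_0,\dots,u_k$ has gap at most $GR/\sqrt{k+1}$. Computing this mean takes $k$ evaluations of $T$. This completes the proof.

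REMARK 4.1. Suppose that $c>0$ and $\|\square(x,x';y,y')\|\le\ell\|y-y'\|$ for all arguments. Take a constant $\beta_j=\beta>\ell^2/(2c)$. Lemma 4.1 with $v=u$ and $q=N(0,u)$ gives
$$\Phi_{j+1}\le\Phi_j-(2c\beta-\ell^2)\|y_j-u\|^2,$$
so $y_j\to u$ strongly. Hence, for a fixed step size, the Lipschitz condition that [12] imposes on the second argument is needed only for the mixed difference. In the additive case every step size is allowed.

REMARK 4.2. The lower bounds in Theorem 4.3(ii) and (iii) use particular polytopes. We do not determine the optimal error on those classes when $K$ is required to be a ball.
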